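# Dictionary Identification Based on Unlabeled Distribution Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse distribution tomography learns the dictionary of an $\alpha$-stable signal from the dispersions of its random projections. We ask what remains if the projection directions are discarded and only the histogram of the dispersions is kept. At the level of distributions, this is the same as observing only the Euclidean length of each sample. We prove that, for every irrational $\alpha<1$, this one-dimensional law determines every dictionary up to an orthogonal transformation and a signed permutation of the atoms. The dictionary may be arbitrarily overcomplete and coherent, and its size need not be known. For all but countably many $\alpha\in(1,2)$, we prove the same among all dictionaries with independent atoms, and for almost every overcomplete dictionary. The conclusion fails at $\alpha=1$ and $\alpha=2$. In the cases we cover, the covariance matrix of a Gaussian vector can thus be read from the law of its $\ell_\alpha$-norm.

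## 1. Introduction

Consider the model
$$y=Ax,\tag{1}$$
where the $m\times n$ matrix $A$ is unknown and the entries of $x$ are i.i.d. symmetric $\alpha$-stable (S$\alpha$S). Pad et al. (2017) learn $A$ by drawing Gaussian directions $u$, estimating the dispersion $\|A^\top u\|_\alpha^\alpha$ of each projection $u^\top y$, and fitting a matrix to the resulting pairs of directions and dispersions.

Are the directions needed? Without them, only the law of the scalar $\|A^\top u\|_\alpha^\alpha$ is left, and this law carries the same information as the law of $\|y\|_2$. The orientation of $A$ is certainly lost. For Gaussian sources, so is everything except the singular values. We show that sparse sources behave very differently: the number of atoms, their lengths and the angles between them all survive.

**Prior work:** With known directions, $A$ is determined up to a signed permutation of its columns (Pad et al., 2017, Theorem 1). This also follows from the uniqueness of stable spectral measures (Kanter, 1973). Panaretos (2009) proved identifiability for tomography with unobserved angles, but each of his observations is a whole image rather than one number. Boutin & Kemper (2004) recover generic point configurations from their unlabeled distances.

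The closest work concerns convex bodies. Kim et al. (2015) study what the distributions of section and projection sizes reveal about a body. Abas (2026a;b) studies the law of the width in a random direction, which for zonotopes is our problem at $\alpha=1$, and obtains identifiability within special families. A related statistical problem is to identify a Gaussian vector from its largest or smallest coordinate; see Mukherjea (2010) and the trivariate result of Restrepo et al. (2015). We know of no earlier theorem that recovers arbitrary matrices from the law of one $\ell_\alpha$-norm.

**Main contributions:** Up to the unavoidable symmetries, the law of $\|y\|_2$ distinguishes

1. all dictionaries of all sizes, for every irrational $\alpha\in(0,1)$;
2. all dictionaries with linearly independent columns, for every $\alpha\in(0,2)$ outside a fixed countable set;
3. almost every $m\times n$ dictionary from all dictionaries with at most $n$ columns, for every $\alpha\in(1,2)$ outside the same set.

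The main tool is a separation lemma. When $\alpha<1$ is irrational, the law of the sum of an $\alpha$-homogeneous function and an analytic function determines their joint law near the origin. Repeating this separation along a flag of subspaces restores the missing coordinates one at a time.

**Organization:** Section 2 sets up the problem, Section 3 states the theorems, and Section 4 gives examples and counterexamples. Section 5 lists what remains open. The longer proofs are in the appendices.

## 2. Preliminaries and problem formulation

We write $[f]_a$ for the homogeneous part of degree $a$ in the Taylor series of $f$ at $0$. The image of a measure $\nu$ under a map $h$ is $h_*\nu$, and $\sigma$ is the surface measure on the unit sphere.

### 2.1. Stable mixtures and their projections

A *dictionary* is a real matrix whose columns $a_j$ are nonzero and pairwise non-parallel. This loses nothing in (1), because stable sources attached to parallel columns merge. We absorb the dispersion into $A$, so that $\mathbb E e^{\mathrm i tx_j}=e^{-|t|^\alpha}$. For fixed $u$, the projection $u^\top y$ is then S$\alpha$S with dispersion
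$$F_A(u)=\sum_j|a_j^\top u|^\alpha .$$
We need a local form of the uniqueness theorem for known directions.

**Lemma 1** *Let $\alpha\in(0,2)\setminus\{1\}$. If two dictionaries satisfy $F_A=F_B$ on a nonempty open set, then $B=A\Pi$ for a signed permutation matrix $\Pi$.*

*Proof:* Write $F_A-F_B=\sum_jc_j|e_j^\top u|^\alpha$ with pairwise non-parallel unit vectors $e_j$. Pick $u_0$ in the open set with all $e_j^\top u_0\ne0$, and pick $h$ so that the numbers $\beta_j=e_j^\top h/e_j^\top u_0$ are distinct. Since $\alpha$ is not an integer, differentiation along $u_0+th$ gives $\sum_jc_j|e_j^\top u_0|^\alpha\beta_j^k=0$ for all $k\ge0$. This Vandermonde system forces every $c_j$ to vanish. □

### 2.2. Problem formulation

Let $u\sim\mathcal N(0,I_m)$ be independent of $x$, and let $\mu_A$ be the law of $F_A(u)$. Call $A$ and $B$ *congruent* if $B=OA\Pi$, with $O$ orthogonal and $\Pi$ a signed permutation matrix. Congruent dictionaries satisfy $\mu_A=\mu_B$. Our problem is the converse.

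**Lemma 2** *The law $\mu_A$, the law of $u^\top y$ and the law of $\|y\|_2$ determine one another, and they determine the rank of $A$. If $\mu_A=\mu_B$, then*
$$(F_A)_*\sigma=(F_B)_*\sigma,\qquad (F_A,\|\cdot\|_2^2)_*\,du=(F_B,\|\cdot\|_2^2)_*\,du.\tag{2}$$

*Proof:* Conditioning on $y$ or on $u$ gives
$$\mathbb E e^{-t^2\|y\|_2^2/2}=\mathbb E e^{\mathrm i tu^\top y}=\mathbb E e^{-|t|^\alpha F_A(u)}.\tag{3}$$
The rank is determined because $\mu_A([0,t])\asymp t^{\operatorname{rank}(A)/\alpha}$ as $t\to0$. By homogeneity, the moments of $\mu_A$ determine those of the bounded function $F_A$ on the sphere. This proves the first identity in (2), and polar coordinates give the second. □

In the proofs we therefore rotate both dictionaries into a common column span and assume that they have rank $m$.

## 3. Identification without directions

### 3.1. Arbitrary dictionaries

Our main result, proved in Appendix A, places no condition on the dictionaries.

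**Theorem 1** *Let $\alpha\in(0,1)$ be irrational, and let $A$ and $B$ be dictionaries with any numbers of columns. If $\mu_A=\mu_B$, then $A$ and $B$ are congruent.*

**Remark 1** *Every centered Gaussian vector has the law of some $A^\top u$. If its coordinates are nonzero and pairwise non-proportional, Theorem 1 says that the law of its $\ell_\alpha$-quasinorm determines its covariance up to a signed permutation. The covariance may be singular.*

**Remark 2** *The exponent can also be recovered from the law of $\|y\|_2$, since (3) equals $1-(C+o(1))|t|^\alpha$ as $t\to0$, with $C>0$.*

The theorem has a consequence over the whole stable range.

**Corollary 1** *For two non-congruent dictionaries, the exponents at which $\mu_A=\mu_B$ have no accumulation point in $(0,2]$.*

*Proof:* Each moment $\int F_A^k\,d\sigma$ is analytic in $\alpha>0$. An accumulation point would give $\mu_A=\mu_B$ for all $\alpha$, contradicting Theorem 1. □

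### 3.2. Exponents larger than one

The exceptional exponents in Corollary 1 depend on the pair of dictionaries. In the next two theorems, proved in Appendices B and C, they do not. We use a single countable set $\mathcal E\subset(0,2)$, defined in Lemma 5, which is also independent of the dimensions.

**Theorem 2** *Let $\alpha\in(0,2)\setminus\mathcal E$. If $A$ and $B$ each have linearly independent columns and $\mu_A=\mu_B$, then they are congruent.*

For the overcomplete case, let $\alpha>1$ and $n\ge m\ge2$. Put $I(u)=\{j:a_j^\top u=0\}$. The subsets of the sphere on which $I$ is constant are its *strata*. A unit vector $u$ is *critical* if it is a critical point of $F_A$ on its stratum. Equivalently,
$$\nabla F_A(u)=\alpha F_A(u)\,u+\sum_{j\in I(u)}\ell_ja_j\tag{4}$$
for some multipliers $\ell_j$. We call $A$ *regular* if any $m$ of its columns are independent and, at every critical point, all the $\ell_j$ are nonzero and the Hessian along the stratum is nonsingular.

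**Theorem 3** *Let $\alpha\in(1,2)\setminus\mathcal E$ and $n\ge m\ge2$.*

*(a) Two regular dictionaries with $m$ rows, any numbers of columns and $\mu_A=\mu_B$ are congruent.*

*(b) Lebesgue-almost every $m\times n$ matrix $A$ is regular. Moreover, for almost every $A$, each dictionary $B$ with at most $n$ columns and $\mu_B=\mu_A$ is congruent to $A$.*

## 4. Examples and counterexamples

### 4.1. A complete invariant of graphs

Given a graph on $n$ vertices with adjacency matrix $M$, choose $A$ with $A^\top A=nI+M$. Two such dictionaries are congruent exactly when the graphs are isomorphic. For the exponents of Theorems 1 and 2, the law of the single variable $x^\top(nI+M)x$ therefore determines the graph. For Gaussian $x$ it determines only the spectrum.

### 4.2. Failure for Cauchy sources

Some exponents below $2$ must be excluded. The following example uses the classical idea of rearranging the pieces of a polygon (Mallows & Clark, 1970).

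**Proposition 1** *For $\alpha=1$ and $n\ge4$, there are $(n-1)!/2$ pairwise non-congruent $2\times n$ dictionaries with the same law $\mu_A$.*

*Proof:* Take distinct positive angles $\theta_1,\dots,\theta_n$ with sum $\pi$. Inscribe in the unit circle the polygon with successive central angles $\theta_1,\dots,\theta_n,\theta_1,\dots,\theta_n$. If $2a_1,\dots,2a_n$ are consecutive edge vectors, the polygon is $\sum_j[-a_j,a_j]$, and its support function is $F_A$.

On the circle, $F_A(u)$ is thus the cosine of the angle from $u$ to the nearest vertex. That angle has distribution function $\phi\mapsto\pi^{-1}\sum_j\min(2\phi,\theta_j)$, whatever the order of the $\theta_j$. Congruence, however, preserves their cyclic order up to reversal. □

## 5. Summary and future work

In the cases covered by Theorems 1–3, the directions in sparse distribution tomography are needed only to orient the dictionary. These are identifiability results, and they give no sample complexity or efficient algorithm. We have not settled rational $\alpha\neq1$, or non-regular overcomplete dictionaries for $\alpha>1$. The set $\mathcal E$ involves algebraic relations among values of the gamma function, so we cannot name a specific exponent outside it. Theorem 1 has no such limitation, and it is natural to ask whether it holds for every $\alpha\in(0,2)\setminus\{1\}$.

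## A. Proof of Theorem 1

Throughout, $\alpha\in(0,1)$ is irrational. The space $\mathbb R^0$ is a point of unit mass.

### A.1. The separation lemma

**Lemma 3** *Let $e$ range over a finite set. Let $T_e:\mathbb R^d\to[0,\infty)$ be continuous, $\alpha$-homogeneous and positive away from $0$. Let $G_e$ and $J_e$ be real power series that converge absolutely and uniformly on a ball $Z$ about $0$, with $|G_e|\le T_e/2$ there. Suppose that*
$$\sum_e(T_e+G_e)_*(1_ZJ_e\,dw)$$
*vanishes on $[0,\eta)$ for some $\eta>0$. If $Z$ contains all the sets $\{T_e\le\delta\}$, then $\sum_e(T_e,G_e)_*(1_ZJ_e\,dw)$ vanishes on $[0,\delta)\times\mathbb R$.*

*Proof:* The case $d=0$ is immediate. Otherwise, put
$$C_{ab}=\sum_e\int_{\mathbb R^d}\exp(-T_e)\,[G_e^bJ_e]_a\,dw .$$
Since $G_e(0)=0$, this is zero for $a<b$. Expand $\exp(-\lambda G_e)$ and then $G_e^bJ_e$ to order $N$. For $\lambda\geq1$, the error in $\exp(-\lambda(T_e+G_e))J_e$ is $O(\lambda^N\|w\|^N\exp(-\lambda T_e/2))$. Rescaling $w$ by $\lambda^{-1/\alpha}$ gives, as $\lambda\to\infty$,
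$$\sum_e\int_Z\exp(-\lambda(T_e+G_e))J_e\,dw=\sum_{0\le b\le a<N}\frac{(-1)^bC_{ab}}{b!}\lambda^{b-(a+d)/\alpha}+O(\lambda^{N-N/\alpha}).$$
The left side is exponentially small. The exponents on the right are distinct because $\alpha$ is irrational, and $N-N/\alpha\to-\infty$ because $\alpha<1$. Hence every $C_{ab}$ is zero.

For a homogeneous polynomial $P$ of degree $a$,
$$\int_{T_e<t}P\,dw=\frac{t^{(a+d)/\alpha}}{\Gamma(1+(a+d)/\alpha)}\int_{\mathbb R^d}\exp(-T_e)P\,dw .$$
Summing over $a$, we obtain $\sum_e\int_{T_e<t}G_e^bJ_e\,dw=0$ for all $b\ge0$ and $0<t\le\delta$. A compactly supported signed measure is determined by its moments, so the claim follows. □

### A.2. Systems of charts

Let $v_1,\dots,v_r$ be orthonormal, and put $V_i=\{v_1,\dots,v_i\}^\perp$, with $V_0=\mathbb R^m$. This frame is *admissible* for a dictionary if every $V_i$ is spanned by columns of the dictionary. It then splits the dispersion as
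$$F=S_1+\dots+S_r+T,$$
where $S_i$ collects the columns in $V_{i-1}\setminus V_i$ and $T$ collects those in $V_r$.

Write $u=\sum_{i\le r}\xi_iv_i+z$ with $z\in V_r$. Each $S_i$ has at least one term and depends only on $\xi_i,\dots,\xi_r,z$. The function $T$ depends only on $z$, and $T(z)\asymp\|z\|^\alpha$.

A *system of depth $r$* consists of a nonempty open set $U\subset\mathbb R^r$, a number $\delta>0$ and a nonempty finite family of charts. Each chart $c$ belongs either to $A$, with sign $\varepsilon_c=1$, or to $B$, with sign $\varepsilon_c=-1$. It carries an admissible frame, an open ball $Z_c\subset V_r$ about $0$ containing $\{T_c\le\delta\}$, and an analytic diffeomorphism
$$u_c(s,z)=\sum_{i\le r}\xi_i(s,z)v_i+z$$
from $U\times Z_c$ onto an open subset of $\mathbb R^m$. Let $J_c>0$ be its absolute Jacobian and let $Q_c=\|u_c\|_2^2$. We require three properties.

- **(P1)** On the image, $S_i=s_i$ and $\xi_i>0$. Every column $a$ occurring in $S_i$ satisfies $(a^\top u)(a^\top v_i)>0$ there.
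- **(P2)** The Hessian of $Q_c$ in $z$ is positive definite.
- **(P3)** For every continuous $\varphi$ with compact support in $U\times[0,\delta)\times\mathbb R$,
$$\sum_c\varepsilon_c\iint\varphi\big(s,T_c(z),Q_c(s,z)\big)J_c\,ds\,dz=0 .$$

If $\mu_A=\mu_B$, then by (2) the two identity maps form a system of depth $0$.

**Lemma 4** *If a system of depth $r<m$ exists, so does one of depth $r+1$.*

*Proof:* **Step 1: an extremal problem.** Let $\mathcal O$ be the set of $(s,q)\in U\times\mathbb R$ such that $q>Q_c(s,0)$ for all $c$, and $q<Q_c(s,z)$ for some $c$ and $z$ with $T_c(z)<\delta$. This set is open, and it is nonempty by (P2). On $\mathcal O$ define
$$\tau(s,q)=\min_{c,z}\{T_c(z):T_c(z)\le\delta,\ Q_c(s,z)\ge q\}\in(0,\delta).$$
Every minimizer $(c,z)$ has $Q_c(s,z)=q$, since otherwise $z$ could be shrunk.

Let $L$ be the space of $h\in V_r$ orthogonal to every column in $V_r$ that is orthogonal to $z$. Suppose that $\dim L\ge2$, and take $h\in L\setminus\{0\}$ orthogonal to $\nabla_zQ_c$. By (P2), $Q_c(s,z\pm th)>q$ for small $t>0$. Since $\alpha<1$, the function $t\mapsto T_c(z+th)$ is concave near $0$. One of the points $z\pm th$ is therefore a minimizer with $Q_c>q$, which is impossible.

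Thus $L=\mathbb Rz$. In other words, $z=\xi v$, where $\xi>0$ and $v$ is one of the finitely many unit vectors of $V_r$ for which $V_r\cap v^\perp$ is spanned by columns. Along this ray, the strictly convex function $Q_c$ starts below $q$. It therefore reaches $q$ only once, and with positive derivative.

Let $E(s,q)$ be the finite set of minimizing pairs $(c,v)$. By the implicit function theorem, $\tau$ is upper semicontinuous, so limits of minimizers are minimizers. Hence $E(s',q')\subset E(s,q)$ for nearby $(s',q')$. Choose $(s^\circ,q^\circ)$ where $E$ has the fewest elements. Then $E$ is constant near this point.

**Step 2: separation.** For $e=(c,v)\in E$, append $v$ to the frame of $c$ and put $\varepsilon_e=\varepsilon_c$. The new frame is admissible. Writing $z=\xi v+w$ with $w\in V_{r+1}$, we have
$$T_c(z)=S_{r+1}(z)+T_e(w).$$
Near the minimizer, $S_{r+1}$ is analytic and concave, and both $\partial_\xi S_{r+1}$ and $\partial_\xi Q_c$ are positive. We may thus use $(s,q,w)$, with $q=Q_c$, as analytic coordinates on a patch around the minimizer. In these coordinates,
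$$S_{r+1}=\tau(s,q)+G_e(s,q,w),\qquad du=\widehat J_e(s,q,w)\,ds\,dq\,dw .$$
Here $\tau$ is analytic and $G_e(s,q,0)=0$, because $E$ is constant.

Take all patches of the form $(s,q)\in N$, $\|w\|<\rho$. For small $N$ and $\rho$, patches in the same chart are disjoint. We may also assume that the series of $G_e$ and $\widehat J_e$ in $w$ converge absolutely and uniformly, and that $|G_e|\le C\|w\|\le T_e/2$.

By compactness, after shrinking $N$ there is an $\eta>0$ such that $\tau+2\eta<\delta$ on $N$ and the patches contain every chart point with $(s,Q_c)\in N$ and $T_c<\tau(s,Q_c)+2\eta$. Apply (P3) to test functions $\varphi_0(s,q)\psi(T-\tau(s,q))$, with $\varphi_0$ supported in $N$. By continuity in $(s,q)$,
$$\sum_e\varepsilon_e\int_{\|w\|<\rho}\psi(T_e+G_e)\widehat J_e\,dw=0$$
for every $(s,q)\in N$ and every continuous $\psi$ that vanishes on $[\eta,\infty)$.

Lemma 3 now applies for each $(s,q)$, with a threshold $\delta'$ that depends only on $\rho$ and the $T_e$. Integrating over $N$ shows that
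$$\sum_e\varepsilon_e\,(S_1,\dots,S_{r+1},T_e,\|\cdot\|_2^2)_*\big(du|_{\text{patch }e}\big)=0\quad\text{on }\{T<\delta'\}.\tag{5}$$

**Step 3: the new charts.** Since $\partial_\xi S_{r+1}>0$, we may instead use $(s,s_{r+1},w)$ as coordinates, with $s_{r+1}=S_{r+1}$. Restrict $(s,s_{r+1})$ to a small neighborhood $U'$ of $(s^\circ,\tau(s^\circ,q^\circ))$ and $w$ to small balls, and take $\delta''<\delta'$ small.

The new charts then lie in the patches. Because $S_{r+1}$ increases with $\xi$, they contain every patch point with $(s,S_{r+1})\in U'$ and $T_e\le\delta''$. So (5) gives (P3). Property (P1) holds at $w=0$, and hence nearby.

Finally, $\xi(s_{r+1},w)$ is convex in $w$, since $S_{r+1}$ is concave and increasing in $\xi$. The Hessian of $w\mapsto Q_c(s,\xi v+w)$ is the pullback of $\nabla_z^2Q_c$ by an injective linear map, plus $(\partial_\xi Q_c)\nabla_w^2\xi$. It is positive definite, which is (P2). □

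### A.3. Conclusion

By induction there is a system of depth $m$. There, (P3) says that $\sum_c\varepsilon_cJ_c(s)\,\delta_{Q_c(s)}=0$ for every $s\in U$, where $\delta_q$ is a point mass. For each $s$, some chart of $A$ and some chart of $B$ therefore have the same value of $Q$. There are finitely many pairs of charts, so one pair agrees on an open set.

This gives an analytic diffeomorphism $\xi\mapsto\xi'$ between open subsets of $(0,\infty)^m$ such that
$$S_i(\xi)=S_i'(\xi')\quad(1\le i\le m),\qquad\|\xi\|_2=\|\xi'\|_2 ,$$
where primes refer to $B$. The first $m$ equations are triangular, with positive diagonal derivatives. On a small box, $\xi'_i$ therefore depends only on $\xi_i,\dots,\xi_m$.

We show that $\xi_i'=\xi_i$ by induction on $i$. Assume this for smaller indices, and freeze $\xi_{i+1},\dots,\xi_m$. Then $b=\xi_i'^2-\xi_i^2$ is constant. By (P1), $f(\xi_i)=g(\xi_i')$, where $f$ and $g$ are nonempty sums of the form $\sum_jw_j(t+\beta_j)^\alpha$. Here $w_j>0$, the $\beta_j$ are real, and all bases are positive on the intervals considered.

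Suppose that $b\neq0$. By symmetry we may take $b>0$. With principal branches, $f$ and $g$ are holomorphic in the upper half-plane and continuous on its closure. The map $\zeta\mapsto\sqrt{\zeta^2+b}$ sends the upper half-plane slit along $(0,\mathrm i\sqrt b\,]$ conformally onto the upper half-plane. The identity $f(\zeta)=g(\sqrt{\zeta^2+b})$ continues to this slit domain. Approaching the slit from its two sides gives
$$g(t)=g(-t),\qquad0<t<\sqrt b .$$
On the real line, however, $g=g_++e^{\mathrm i\pi\alpha}g_-$, where $g_\pm=\sum_jw_j(t+\beta_j)_\pm^\alpha$. Since $e^{\mathrm i\pi\alpha}$ is not real and $g_+-g_-$ is strictly increasing, $g$ is injective there. This contradiction shows that $b=0$.

Thus $\xi'=\xi$. The orthogonal map $O$ with $Ov_i=v_i'$ satisfies $F_A(u)=F_B(Ou)$ on an open set, and Lemma 1 completes the proof. □

## B. Proof of Theorem 2

**Lemma 5** *Let $\mathcal E$ be the set of $\alpha\in(0,2)$ such that $\alpha$ is rational or one of the sequences $(\Gamma(k\alpha))_{k\ge1}$ and $(\Gamma(k/\alpha))_{k\ge1}$ is algebraically dependent over $\mathbb Q$. Then $\mathcal E$ is countable.*

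*Moreover, let $\alpha\notin\mathcal E$, let $\theta\in\{\alpha,1/\alpha\}$, and let $K\subset\mathbb C$ be a finitely generated field. For some $k_0$, the numbers $\Gamma(k\theta)$ with $k>k_0$ are algebraically independent over $K(\Gamma(\theta),\dots,\Gamma(k_0\theta))$.*

*Proof:* We first show that the functions $\theta\mapsto\Gamma(k\theta)$ are algebraically independent, using the standard shift argument for hypergeometric terms (Petkovšek et al., 1996). Take a shortest relation $\sum_ir_iM_i=0$ among distinct monomials $M_i$ in these functions, with nonzero rational functions $r_i$. Divide by $r_1M_1$, shift $\theta$ by $1$, and subtract. Each ratio $M_i(\theta+1)/M_i(\theta)$ is rational, so minimality forces $r_2M_2/(r_1M_1)$ to have period $1$.

Write $M_2/M_1=\prod_{k\le h}\Gamma(k\theta)^{n_k}$ with $n_h\ne0$, and put $r=r_2/r_1$. Periodicity means that
$$\prod_{k\le h}\prod_{j=0}^{k-1}(k\theta+j)^{n_k}=\frac{r(\theta)}{r(\theta+1)} .$$
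Sum the orders of both sides over the points of $-1/h+\mathbb Z$. The left side gives $n_h$ and the right side gives $0$, a contradiction.

Each nonzero polynomial over $\mathbb Q$ in these functions is thus a nonzero analytic function on $(0,\infty)$, and has countably many zeros. Hence $\mathcal E$ is countable.

For the last claim, put $L_k=\mathbb Q(\Gamma(\theta),\dots,\Gamma(k\theta))$. The transcendence degree of $KL_k$ over $L_k$ is finite and non-increasing in $k$, so it is constant from some $k_0$ on. Then $KL_k$ has transcendence degree $k-k_0$ over $KL_{k_0}$ for all $k\ge k_0$. □

We turn to Theorem 2. By Lemma 2, we may assume that $A$ and $B$ are invertible $n\times n$ matrices. Put $p_A(\xi)=\xi^\top(A^\top A)^{-1}\xi$. By (2), the quantities
$$\int\|u\|_2^{2k}e^{-F_A(u)}du=\frac1{|\det A|}\int p_A(\xi)^ke^{-\|\xi\|_\alpha^\alpha}d\xi$$
are the same for $A$ and $B$. The case $k=0$ gives $|\det A|=|\det B|$. Sum over signed permutations and write
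$$D_k(\xi)=\sum_\Pi\big(p_A(\Pi\xi)^k-p_B(\Pi\xi)^k\big)=\sum_{|\kappa|=k}d_\kappa\xi^{2\kappa}.$$
The coefficients $d_\kappa$ are symmetric in $\kappa$. Integration against $e^{-\|\xi\|_\alpha^\alpha}$ yields
$$\sum_{|\kappa|=k}d_\kappa\prod_{j=1}^n\Gamma\big((2\kappa_j+1)/\alpha\big)=0 .$$

Apply Lemma 5 to the field generated by the entries of $A$ and $B$. The last relation is homogeneous of degree $n$ in the gamma values, so $d_\kappa=0$ whenever $2\kappa_j+1>k_0$ for all $j$. The operator $\partial=(\partial_1\cdots\partial_n)^{k_0}$ therefore annihilates every $D_k$. Summing $D_k/k!$ over $k$ gives
$$\sum_\Pi\partial\big(e^{p_A\circ\Pi}-e^{p_B\circ\Pi}\big)=0 .$$

For a positive definite form $p$, we have $\partial e^p=H_pe^p$, where the polynomial $H_p$ has nonzero leading part $\prod_j(\partial_jp)^{k_0}$. Exponentials of distinct quadratic forms are linearly independent over the polynomials, as their growth along a generic line shows. Hence $p_B=p_A\circ\Pi$ for some $\Pi$. This means that $B^\top B=(A\Pi)^\top A\Pi$, so $A$ and $B$ are congruent. □

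## C. Proof of Theorem 3

Throughout, $\alpha\in(1,2)\setminus\mathcal E$. Put
$$c_k=-2\,\Gamma(k\alpha+1)\sin(\pi k\alpha/2)/k!\,.$$
For $\ell\neq0$, the distributional Fourier transform of $|\zeta|^{k\alpha}/k!$ equals $c_k|\ell|^{-k\alpha-1}$. Note that $c_0=0$ and that $c_k\ne0$ for $k\ge1$.

### C.1. An oscillatory integral

**Lemma 6** *Let $g(z)=\ell^\top z+r(z)$ be real and smooth near $0\in\mathbb R^d$, with all $\ell_j\ne0$ and $r=O(\|z\|^2)$. Let $J$ be smooth and supported in a sufficiently small neighborhood of $0$. Put*
$$W_a(\zeta)=\sum_{b=0}^a\frac{\mathrm i^b}{b!}[r^bJ]_{a+b}(\zeta).$$
*Let $R_a(\kappa)$ be the image of $W_a$ under the injective linear substitution*
$$\zeta^\beta\mapsto\prod_j(\mathrm i/\ell_j)^{\beta_j}(\alpha\kappa_j+1)\cdots(\alpha\kappa_j+\beta_j).$$
*Then, as $\lambda\to\infty$,*
$$\int e^{\mathrm i\lambda(\|z\|_\alpha^\alpha+g)}J\,dz\sim\sum_{\kappa_1,\dots,\kappa_d\ge1}\ \sum_{a\ge0}\mathrm i^{|\kappa|}\lambda^{-d-a-(\alpha-1)|\kappa|}R_a(\kappa)\prod_jc_{\kappa_j}|\ell_j|^{-\alpha\kappa_j-1}.$$

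*Proof:* Fix a small $\eta>0$ and a smooth cutoff $\chi$ equal to $1$ near $0$. Insert the factor $\prod_j\chi(\lambda^{1-\eta}z_j)$. The omitted part is a sum of terms, each supported where some $|z_j|\gtrsim\lambda^{\eta-1}$. There the $z_j$-derivative of the phase is bounded away from zero, and each further $z_j$-derivative costs $O(\lambda^{1-\eta})$. Each integration by parts in $z_j$ thus gains $\lambda^{-\eta}$, and the omitted part is $O(\lambda^{-\infty})$.

In the remaining part, put $z=\zeta/\lambda$. For small $\eta$, both $\lambda^{1-\alpha}\|\zeta\|_\alpha^\alpha$ and $\|\zeta\|^2/\lambda$ are $O(\lambda^{-\eta})$ on the support. We may therefore expand to any order both $\exp(\mathrm i\lambda^{1-\alpha}\|\zeta\|_\alpha^\alpha)$ and
$$e^{\mathrm i\lambda r(\zeta/\lambda)}J(\zeta/\lambda)\sim\sum_a\lambda^{-a}W_a(\zeta).$$
Each term is a product of integrals $\frac1{k!}\int|\zeta|^{k\alpha}\zeta^\beta e^{\mathrm i\ell_j\zeta}\chi(\lambda^{-\eta}\zeta)\,d\zeta$. Up to $O(\lambda^{-\infty})$, such an integral equals $(-\mathrm i\partial_{\ell_j})^\beta c_k|\ell_j|^{-k\alpha-1}$. This gives the formula. □

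### C.2. Proof of part (a)

A regular dictionary has finitely many critical points. Indeed, suppose that critical points with index set $I'$ accumulate at $u$. Since $F_A$ is $C^1$, (4) holds at $u$ with $\ell_j=0$ for $j\notin I'$. Regularity forces $I(u)=I'$, and accumulation then contradicts the nonsingular Hessian.

By (2), the integral $\int e^{\mathrm i\lambda F}d\sigma$ is the same for $A$ and $B$. We expand it with a partition of unity that is constant near each critical point.

Near a unit vector $u_0$, write $u=\sqrt{1-\|h\|^2}\,u_0+h$ with $h\perp u_0$. As coordinates for $h$, use $z_j=a_j^\top h$ for $j\in I(u_0)$, together with $p=m-1-|I(u_0)|$ further linear coordinates $w$. Then $F=\|z\|_\alpha^\alpha+G(z,w)$ with $G$ analytic. If $u_0$ is not critical, integration by parts in $w$ makes its contribution $O(\lambda^{-\infty})$.

If $u_0$ is critical, let $w(z)$ be the nearby critical point of $G(z,\cdot)$, with Hessian $H$. Stationary phase with parameters (Hörmander, 1983, Section 7.7) expands the $w$-integral, uniformly in $z$, as
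$$e^{\mathrm i\lambda G(z,w(z))}\sum_{k\ge0}\lambda^{-p/2-k}J_k(z).$$
Each $J_k$ is $(2\pi)^{p/2}e^{\mathrm i\pi\operatorname{sgn}(H)/4}|\det H|^{-1/2}$ times a polynomial over $\mathbb Q(\mathrm i)$ in $H^{-1}$ and the derivatives of the phase and amplitude at $(z,w(z))$. The gradient of $G(z,w(z))$ at $0$ is the vector $\ell$ of (4), so Lemma 6 applies to the $z$-integral. Altogether,
$$\int e^{\mathrm i\lambda F}d\sigma\sim\sum_te^{\mathrm i\lambda t}\sum_{k,\nu\ge0}C_{t,k,\nu}\,\lambda^{-(\alpha-1)k-\nu/2},$$
where $t$ runs over the critical values and $k,\nu$ are integers. The exponents are distinct, and a nonzero finite trigonometric sum cannot tend to zero. So $A$ and $B$ have the same coefficients $C_{t,k,\nu}$.

Choose a finitely generated field $K$ that contains $\alpha$, $e^{\mathrm i\pi\alpha/2}$, $e^{\mathrm i\pi/4}$, $\sqrt{2\pi}$ and the entries of both dictionaries. For each critical point $u_0$, include also its coordinates, the coefficients of its linear chart, and the values there of the Jacobian, $|\det H|^{1/2}$, $|a_j^\top u_0|^\alpha$ and $|\ell_j|^\alpha$. All Taylor coefficients used above then lie in $K$.

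The contribution of $u_0$ to $C_{t,k,\nu}$ is a homogeneous polynomial over $K$ of degree $|I(u_0)|$ in $c_1,c_2,\dots$. The top degree $d=m-1$ comes only from the *vertices*, that is, the points with $|I(u_0)|=d$. Every vertex is critical.

Each $c_k$ is a nonzero $K$-multiple of $\Gamma(k\alpha)$. By Lemma 5, we may equate the coefficients of $c_{\kappa_1}\cdots c_{\kappa_d}$ whenever all $\kappa_j>k_0$. Let $v$ run over the vertices of both dictionaries, each taken with every ordering of its $d$ vanishing columns. Choose the signs of those columns so that $\ell_{v,j}>0$, and put $\varepsilon_v=1$ for $A$ and $\varepsilon_v=-1$ for $B$. For all $t$, all $a$ and all such $\kappa$,
$$\sum_{v:F(v)=t}\varepsilon_vR_a^v(\kappa)\prod_j\ell_{v,j}^{-\alpha\kappa_j-1}=0 .$$

Distinct exponential functions of $\kappa$ are linearly independent over the polynomials. The sum therefore still vanishes when restricted to the vertices with a given pair $(t,\ell)$. By the injectivity in Lemma 6, $\sum_v\varepsilon_vW_a^v=0$ over this class. Separating homogeneous degrees gives
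$$\sum_v\varepsilon_vr_v^bJ_v=0\qquad(b\ge0)$$
as analytic germs. A Vandermonde argument now shows that $\sum_v\varepsilon_vJ_v=0$ over each class with given $(t,\ell,r)$.

Let $M_v$ be the inverse Gram matrix of the $d$ columns that vanish at $v$. The surface element is
$$J_v(z)=\sqrt{\det M_v}\,(1-z^\top M_vz)^{-1/2}.$$
Hence $\sum_v\varepsilon_v\sqrt{\det M_v}\,(z^\top M_vz)^b=0$ for all $b$. By a second Vandermonde argument, each class with given $(t,\ell,r,M)$ has equally many members from $A$ and from $B$.

Take one matching pair. Since the Gram matrices agree, an orthogonal map $O$ carries one vertex and its signed columns to the other. It preserves the coordinates $z$, in which both dispersions equal $t+\|z\|_\alpha^\alpha+\ell^\top z+r(z)$. By homogeneity, $F_A(u)=F_B(Ou)$ on an open cone, and Lemma 1 applies. □

### C.3. Proof of part (b)

**Almost every matrix is regular.** Fix $A_0$ in general position, meaning that any $m$ columns are independent. For invertible $H$, put $A=HA_0$ and $M=(H^\top H)^{-1}$. The map $u\mapsto H^\top u$, followed by a radial rescaling, identifies a stratum of $A$ with
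$$Y_I=\{v:I_{A_0}(v)=I,\ F_{A_0}(v)=1\}.$$
Under this identification, $F_A$ becomes $(v^\top Mv)^{-\alpha/2}$.

For $v\ne0$, the map $M\mapsto Mv$ from symmetric matrices to $\mathbb R^m$ is onto. By parametric transversality, $v^\top Mv$ is a Morse function on $Y_I$ for almost every $M$. A critical point with $\ell_j=0$ would satisfy
$$Mv\in\operatorname{span}\big(\nabla F_{A_0}(v),\ a_{0,i}:i\in I\setminus\{j\}\big).$$
This condition has codimension $m-|I|>\dim Y_I$, so for almost every $M$ it holds nowhere. Thus $HA_0$ is regular for almost every $H$. By Fubini's theorem, almost every matrix is regular.

**The moments are analytic.** The functions $\Phi_k(A)=\int F_A^k\,d\sigma$ are $C^1$ everywhere, because $\alpha>1$. We claim that they are analytic near any $A_0$ in general position.

For a unit vector $u$, consider the linear map $(v,e)\mapsto A^\top v-\operatorname{diag}(A_0^\top u)e$. It is onto $\mathbb R^n$ at $A=A_0$, and hence for all $u$ and all $A$ near $A_0$. Let $(v,e)$ be the orthogonal projection of $(u,\mathbf 1)$ onto its kernel. This is analytic in $(A,u)$ and equals $(u,\mathbf 1)$ at $A_0$. So $u\mapsto v/\|v\|_2$ is a diffeomorphism of the sphere, and
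$$|a_j^\top v|^\alpha=|a_{0,j}^\top u|^\alpha e_j^\alpha,\qquad e_j>0 .$$
After this change of variables, $A$ enters $\Phi_k$ only through factors that are analytic in $(A,u)$. This proves the claim.

**Non-regular competitors.** By QR factorization, it suffices to work in the space $\Lambda$ of $m\times n$ matrices that vanish below the diagonal. Competitors with fewer columns are padded with zeros. The set $\mathcal N\subset\Lambda$ of non-regular matrices is null, and a congruence class in general position meets $\Lambda$ in a finite set.

Put $D=\dim\Lambda$. On each connected component of the general-position matrices, the differentials $d\Phi_k$ reach rank $D$. Otherwise, near a point of maximal rank, the common level sets of the $\Phi_k$ would form a foliation with leaves of positive dimension. By Fubini's theorem, some leaf would contain infinitely many regular matrices, contradicting part (a).

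By analyticity, almost every $A\in\Lambda$ therefore has a neighborhood on which some $D$ of the moments form a diffeomorphism $\Phi$. As a map $\Lambda\to\mathbb R^D$, $\Phi$ is $C^1$, so $\Phi(\mathcal N)$ is null. Hence almost no matrix in that neighborhood shares its law with a member of $\mathcal N$. Countably many such neighborhoods suffice, and part (a) handles all remaining competitors. □
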